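\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Lower Bound for Sparse Linear Regression\\ in the Non-interactive Local Privacy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $k$-sparse linear regression in dimension $d$ under non-interactive local differential privacy (NLDP). The main lower bound of Zhu, Ding, Aggarwal, Xu and Wang states that an $\epsilon$-NLDP algorithm with expected $\ell_2$ error at most $\nu/8$, where $\nu\le1/\sqrt k$ and $\epsilon\le1$, needs $\Omega(\frac{dk\log(d/k)}{\nu^2\epsilon^2})$ users. We give a self-contained proof of about one page, whose only tools are the inequalities of Bessel and Jensen. It uses no entropy, Fano or Assouad lemma, packing, counting of Hamming balls, or concentration bound. One calculation covers every $1\le k\le d$ with an explicit constant, whereas the original argument assumes $k\ge4\log d$. A few more lines give the bound for $(\epsilon,\delta)$-NLDP.
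\end{abstract}

\section{Introduction}

In the local model of differential privacy, each user randomizes their own record before a server sees it. Nobody has to be trusted, but accuracy suffers, and sparse linear regression shows by how much. Without privacy \cite{RWY}, or with a trusted curator \cite{CWZ}, the error depends only logarithmically on the dimension. In the local model the dependence is polynomial. Wang and Xu \cite{WX} showed this for $1$-sparse parameters. Zhu et al.\ \cite[Theorem 1]{ZDAXW} gave the non-interactive lower bound for general sparsity $k$. That theorem is the subject of this paper; we do not revisit their algorithms or their interactive results.

Existing proofs of such bounds estimate the mutual information between a random parameter and the messages, in one of two ways. The first is due to Acharya, Canonne, Sun and Tyagi \cite{ACST} and is followed in \cite{ZDAXW}. It draws the coordinates of the parameter independently. The parameter may then fail to be sparse, so the proof needs a Chernoff bound, the condition $k\ge4\log d$, and an estimate of the loss on the bad event. It continues with Fano's inequality in each coordinate and a numerical inequality for the binary entropy. The second way, used for sparse distributions in \cite{AKLS}, draws a uniformly random support. It needs the distance-based Fano inequality of \cite{DW}, a count of the points in a Hamming ball, and estimates of binomial coefficients.

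These steps can all be left out. We make two contributions; Table \ref{tab} in the Appendix compares the proofs.

\medskip
1. We prove the theorem of \cite{ZDAXW} for all $1\le k\le d$ by viewing the algorithm as guessing $k$ independent letters. If the data carry no signal, the number of correct guesses is exactly binomial. One application of Jensen's inequality compares this with the real experiment and gives the bound.

\medskip
2. We show that the same proof applies to $(\epsilon,\delta)$-NLDP, with $\epsilon^2+d\delta$ in place of $\epsilon^2$. For this case \cite{ZDAXW} appeals to the transformation of approximate into pure protocols from \cite{BNS}, which we do not need.

\medskip
The Appendix contains the related work, including the origin of each ingredient, and the complete proofs.

\section{Preliminaries}

\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, and $\|\theta\|_0$ for the number of nonzero coordinates of $\theta$. The standard basis of $\R^m$ is $e_1,\dots,e_m$. Logarithms are natural.

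\subsection{Problem Setting}

Each of $n$ users holds an independent sample $(x_i,y_i)\in\R^d\times\R$ from the model $y=\ip{\theta}{x}+\zeta$. User $i$ sends one private message $S_i$, computed from that sample alone. From the messages the server computes an estimate $\mathcal A(D)$ of $\theta$, where $D=\{(x_i,y_i)\}_{i=1}^n$. Different users may use different randomizers, the message spaces are arbitrary, and the server may be randomized. Appendix \ref{sec:ldp} gives the formal definition.

\section{Simplified Analysis for Non-interactive Setting}

\subsection{Lower Bound for Every Sparsity Level}\label{sec:pure}

Following \cite{ZDAXW}, let $\mathcal P_{k,d,C}$ be the class of laws $P_{\theta,\zeta}$ of $(x,y)$ such that $x$ is uniform on $\{-1,+1\}^d$ and
\[
y=\ip{\theta}{x}+\zeta,\qquad \|\theta\|_1\le1,\quad \|\theta\|_0\le k,\quad \E[\zeta\mid x]=0,\quad |\zeta|\le C .
\]
Asking only for $\E[\zeta]=0$ enlarges the class, so the lower bounds below hold for that version too.

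\begin{theorem}\label{thm:main}
Let $1\le k\le d$, $\epsilon>0$ and $0<\nu\le1/\sqrt k$. Suppose that an $\epsilon$-NLDP algorithm $\mathcal A$ satisfies
\begin{equation}\label{eq:acc}
\E_{\mathcal A,\,D\sim P_{\theta,\zeta}^{\otimes n}}\|\mathcal A(D)-\theta\|_2\le\frac\nu8
\qquad\text{for every }P_{\theta,\zeta}\in\mathcal P_{k,d,2}.
\end{equation}
Then
\[
n\ \ge\ \frac{dk\log(1+d/k)}{15\,\nu^2(e^\epsilon-1)^2}.
\]
In particular, $n\ge\frac{dk\log(1+d/k)}{45\,\nu^2\epsilon^2}$ when $\epsilon\le1$.
\end{theorem}

\begin{remark}
This contains Theorem 1 of \cite{ZDAXW}, with the same class, range of $\nu$ and accuracy $\nu/8$. It remains nontrivial when $k=d$. In terms of error, it says that for $\epsilon\le1$ every $\epsilon$-NLDP algorithm has worst-case risk
\[
\Omega\Big(\min\Big\{\frac1{\sqrt k},\ \sqrt{\frac{dk\log(1+d/k)}{n\epsilon^2}}\Big\}\Big).
\]

The proof puts one signed spike in each of $k$ blocks of length $m=\lfloor d/k\rfloor$. The parameter is thus a word of $k$ letters from an alphabet of size $2m$, and it is always $k$-sparse. Let $N$ be the number of letters that the algorithm gets right. Accuracy gives $\E N\ge4k/5$. If the data are replaced by pure noise, the mean of $(2m+1)^N$ is exactly $2^k$. The likelihood ratio between the two experiments is at most $e^T$, for a sum $T$ over the users with $\E T=O(n\nu^2\epsilon^2/d)$. Jensen's inequality then gives
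\[
\E T\ \ge\ \E N\cdot\log(2m+1)-k\log2 .
\]
The exact value $2^k$ takes the place of the entropy and volume estimates in earlier proofs. Both terms on the right scale with $k$, and their difference is positive already for $m=1$. This is why neither small $k$ nor small $d/k$ needs separate treatment.
\end{remark}

\subsection{Approximate Privacy}\label{sec:approx}

\begin{theorem}\label{thm:approx}
Let $k,d,\epsilon,\nu$ be as in Theorem \ref{thm:main}, and let $\delta\ge0$. If an $(\epsilon,\delta)$-NLDP algorithm satisfies \eqref{eq:acc}, then
\[
n\ \ge\ \frac{dk\log(1+d/k)}{15\,\nu^2\big((e^\epsilon-1)^2+4d\delta\big)}.
\]
\end{theorem}

\begin{remark}
The bound of Theorem \ref{thm:main} therefore holds up to a constant whenever $\delta\le\epsilon^2/d$. It also holds up to a factor $2$ in the customary range $\delta\le1/(200n)$, because then $60nd\delta\le0.3d\le dk\log(1+d/k)/(2\nu^2)$.

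Both theorems allow a public random seed. The proofs use \eqref{eq:acc} only on average over a fixed prior on $\theta$, so one can fix a value of the seed for which this average is at most $\nu/8$.
\end{remark}

\newpage
\appendix

\begin{table}[ht]
\centering\small
\begin{tabular}{lllp{7.2cm}}
\toprule
Proof & Problem & Range of proof & Steps besides the bound for a single message\\
\midrule
\cite{WX} & regression & $k=1$ & Private Fano inequality of \cite{DJW}\\[3pt]
\cite{ACST}; \cite{ZDAXW} & means; regression & $k\ge4\log d$ & Chernoff bound, loss on the bad event, coordinatewise Fano, entropy estimate, splitting of mutual information over coordinates and over users\\[3pt]
\cite{AKLS} & distributions & $k\le d/100$ & Distance-based Fano, Hamming ball count, binomial estimates, splitting of mutual information over users\\[3pt]
This paper & regression & $1\le k\le d$ & Binomial generating function, Jensen's inequality\\
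\bottomrule
\end{tabular}
\caption{Proofs of non-interactive lower bounds for $k$-sparse estimation in dimension $d$. Each of them also rounds the estimate to a nearest hypothesis.}\label{tab}
\end{table}

\section{Related Work}

\textbf{Sparse estimation in the local model.} The closest works are \cite{ZDAXW}, from which we take the statement, and \cite{ACST}, whose argument it adapts. The distributions \eqref{eq:hard} below are those of \cite{WX,ZDAXW}. Bounding the information in one private message by orthogonality is also a known idea \cite{DJW,U,ACST}. Lemma \ref{lem} is that idea, stated for the density of the message. The clipping in the proof of Theorem \ref{thm:approx} is a form of the familiar fact that approximately private channels are close to purely private ones; see \cite{DR}. Recent work on the shuffled model \cite{ZTDMW} keeps the prior with independent coordinates from \cite{ZDAXW}.

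\medskip
\noindent\textbf{Lower bounds without privacy.} One spike per block is the independent blocks prior of sparse Gaussian estimation \cite{J}; the signed version appears, for example, in \cite{GGWM}. Our use of Jensen's inequality is the elementary half of the Donsker--Varadhan variational formula. Its use for lower bounds, in place of Fano's inequality, appears in \cite{TZ} and \cite[Theorem 5.1]{M}. We claim none of these ingredients as new. Our contribution is to combine them so that the locally private bound becomes a direct calculation. No cited result is used in the proofs.

\section{Local Differential Privacy}\label{sec:ldp}

\begin{definition}
An $(\epsilon,\delta)$-private randomizer is a Markov kernel $Q$ from records to a measurable space of messages such that
\begin{equation}\label{eq:ldp}
Q(B\mid x,y)\le e^\epsilon Q(B\mid x',y')+\delta
\end{equation}
for all records $(x,y),(x',y')$ and all measurable sets $B$. In an $(\epsilon,\delta)$-NLDP algorithm, the users independently draw $S_i\sim Q_i(\cdot\mid x_i,y_i)$ from such randomizers $Q_1,\dots,Q_n$. The server outputs a possibly randomized function of $(S_1,\dots,S_n)$. We omit $\delta$ when it is zero.
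\end{definition}

\section{Omitted Proofs}

\subsection{Omitted Proofs in Section \ref{sec:pure}}

For $\|\theta\|_1\le1$, define a distribution on $\{-1,+1\}^d\times\{-1,+1\}$ by
\begin{equation}\label{eq:hard}
P_\theta(x,y)=2^{-d-1}\big(1+\ip{\theta}{yx}\big).
\end{equation}
Under $P_\theta$, the vector $x$ is uniform and $\E[y\mid x]=\ip{\theta}{x}$. So $\zeta=y-\ip{\theta}{x}$ has $\E[\zeta\mid x]=0$ and $|\zeta|\le2$, and $P_\theta\in\mathcal P_{k,d,2}$ whenever $\|\theta\|_0\le k$. Note that $P_0$ is the uniform distribution.

\begin{lemma}\label{lem}
Let $Q$ be an $\epsilon$-private randomizer, and let $\mu$ be the law of its message when the record is drawn from $P_0$. There is a bounded $\R^d$-valued function $a$ with
\[
\int a\,d\mu=0,\qquad \int\|a\|_2^2\,d\mu\le(e^\epsilon-1)^2,
\]
such that, when the record is drawn from any $P_\theta$, the message has density $1+\ip{\theta}{a}$ with respect to $\mu$.
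\end{lemma}

\begin{proof}
Since $\mu$ is the average of the finitely many laws $Q(\cdot\mid x,y)$, each of them has a $\mu$-density $r(s\mid x,y)$, and $\E_{P_0}r(s\mid x,y)=1$. (Pointwise statements hold for $\mu$-almost every $s$.) Put
\[
a(s)=\E_{P_0}\big[yx\,r(s\mid x,y)\big]\in[-1,1]^d .
\]
Then $\int a\,d\mu=\E_{P_0}[yx]=0$. Under $P_\theta$ the message has density $\E_{P_0}[(1+\ip{\theta}{yx})\,r(s\mid x,y)]=1+\ip{\theta}{a(s)}$.

Averaging \eqref{eq:ldp} over either of its two records gives $e^{-\epsilon}\le r\le e^\epsilon$. Under $P_0$ the functions $yx_1,\dots,yx_d$ are orthonormal and have mean zero, so $a_j(s)$ is the coefficient of $r(s\mid\cdot)-1$ on $yx_j$. By Bessel's inequality,
\[
\|a(s)\|_2^2\le\E_{P_0}\big(r(s\mid x,y)-1\big)^2\le(e^\epsilon-1)^2. \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $\gamma=\nu/\sqrt k$ and $m=\lfloor d/k\rfloor$, so that $2m\ge d/k$. Call the $2m$ vectors $\pm e_1,\dots,\pm e_m\in\R^m$ \emph{letters}. Draw independent uniform letters $Z_1,\dots,Z_k$ and set
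\[
\theta=\gamma\,(Z_1,\dots,Z_k,0,\dots,0)\in\R^d .
\]
We always have $\|\theta\|_0=k$ and $\|\theta\|_1=\nu\sqrt k\le1$, so $P_\theta\in\mathcal P_{k,d,2}$. Run the algorithm on $D\sim P_\theta^{\otimes n}$, and let $\hat\theta$ be its output. For $b\in[k]$, let $\hat Z_b$ be the letter nearest to the $b$-th block of $\hat\theta/\gamma$, with ties broken in a fixed order. Let $\mu_i$ and $a_i$ be given by Lemma \ref{lem} for user $i$, and define
\[
N=\#\{b\in[k]:\hat Z_b=Z_b\},\qquad T=\sum_{i=1}^n\ip{\theta}{a_i(S_i)} .
\]

\emph{Accuracy makes $N$ large.} Distinct letters are at least $\sqrt2$ apart. So each block with $\hat Z_b\ne Z_b$ contributes at least $\gamma^2/2$ to $\|\hat\theta-\theta\|_2^2$, and
\[
\|\hat\theta-\theta\|_2\ \ge\ \frac{\nu}{\sqrt2}\sqrt{1-N/k}\ \ge\ \frac{\nu}{\sqrt2}\,(1-N/k).
\]
Taking expectations and using \eqref{eq:acc}, we get
\begin{equation}\label{eq:N}
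\E N\ge\big(1-\sqrt2/8\big)k\ge4k/5 .
\end{equation}

\emph{Privacy makes $T$ small.} By Lemma \ref{lem},
\[
\E[T\mid\theta]=\sum_{i=1}^n\int\ip{\theta}{a_i}\big(1+\ip{\theta}{a_i}\big)\,d\mu_i=\sum_{i=1}^n\int\ip{\theta}{a_i}^2\,d\mu_i .
\]
For $j\ne l$ we have $\E[\theta_j\theta_l]=0$, because a block has only one nonzero entry and different blocks are independent with mean zero. Also $\E[\theta_j^2]\le\gamma^2/m\le2\nu^2/d$. Hence
\begin{equation}\label{eq:T}
\E T\ \le\ \frac{2\nu^2}{d}\sum_{i=1}^n\int\|a_i\|_2^2\,d\mu_i\ \le\ \frac{2n\nu^2(e^\epsilon-1)^2}{d}.
\end{equation}

\emph{Comparison with pure noise.} Let $\E_0$ refer to the experiment in which $\theta$ is drawn as before but the data come from $P_0$. There $\hat\theta$ is independent of $\theta$, so $N$ is binomial with parameters $k$ and $\frac1{2m}$, and $\E_0(2m+1)^N=2^k$. By Lemma \ref{lem}, the real law of $(\theta,S_1,\dots,S_n,\hat\theta)$ has density $\prod_i(1+\ip{\theta}{a_i(S_i)})$ with respect to its law in this experiment. The factors are nonnegative and $1+t\le e^t$, so the density is at most $e^T$. By Jensen's inequality,
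\[
\exp\big(\E N\cdot\log(2m+1)-\E T\big)\ \le\ \E\big[(2m+1)^Ne^{-T}\big]\ \le\ \E_0(2m+1)^N\ =\ 2^k .
\]
Take logarithms, and use \eqref{eq:N} and $\log2\le\frac23\log3\le\frac23\log(2m+1)$. This gives
\[
\E T\ \ge\ \Big(\frac45-\frac23\Big)k\log(2m+1)\ \ge\ \frac{2k}{15}\log\Big(1+\frac dk\Big).
\]
Comparing with \eqref{eq:T} proves the first claim. The second follows because $(e^\epsilon-1)^2\le(e-1)^2\epsilon^2\le3\epsilon^2$ for $\epsilon\le1$.
\end{proof}

\subsection{Omitted Proofs in Section \ref{sec:approx}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:approx}}]
Privacy was used above only to bound $\int\|a\|_2^2\,d\mu$ in Lemma \ref{lem}. So it suffices to show that this integral is at most $(e^\epsilon-1)^2+4d\delta$ for an $(\epsilon,\delta)$-private randomizer.

Fix $(x,y)$. Averaging \eqref{eq:ldp} gives $Q(B\mid x,y)\le e^\epsilon\mu(B)+\delta$ and $e^{-\epsilon}\mu(B)\le Q(B\mid x,y)+\delta$. Apply the first inequality to $B=\{r>e^\epsilon\}$ and the second to $B=\{r<e^{-\epsilon}\}$. Writing $\bar r$ for $r$ clipped to $[e^{-\epsilon},e^\epsilon]$, we obtain $\int|r-\bar r|\,d\mu\le2\delta$.

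Put $\bar a(s)=\E_{P_0}[yx\,\bar r(s\mid x,y)]$. Then $\int|a_j-\bar a_j|\,d\mu\le2\delta$ for each $j$, and Bessel's inequality gives $\|\bar a\|_2^2\le(e^\epsilon-1)^2$ as before. Since $|a_j|\le1$,
\[
a_j^2\ \le\ \bar a_j^2+2a_j(a_j-\bar a_j)\ \le\ \bar a_j^2+2|a_j-\bar a_j| .
\]
Summing over $j\in[d]$ and integrating gives $\int\|a\|_2^2\,d\mu\le(e^\epsilon-1)^2+4d\delta$.
\end{proof}

\end{document}
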